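\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PAV}{\operatorname{PAV}}
\newcommand{\gap}{\operatorname{gap}}

\title{Pareto Optimality by Single Swaps in Smoothed Approval Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\tableofcontents}

\newpage
\begin{abstract}
\begin{center}\textbf{\textsf{Abstract}}\end{center}
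In approval-based multiwinner voting, it is NP-hard to find a Pareto optimal committee that satisfies justified representation. Pareto optimal committees also need not be extendable by a candidate or connected by swaps. We show that, in large electorates, a small amount of noise removes all three obstacles for the committees found by local search for Proportional Approval Voting (PAV).

Consider $n$ voters and $m$ candidates, where all approvals are independent and have arbitrary, adversarially chosen probabilities in $[\varepsilon,1-\varepsilon]$. Let $\zeta=\ln^2(nm)/(\varepsilon^7\sqrt n)$. For each committee size $k\le n$, with probability $1-O(\zeta)$, \emph{every} committee whose PAV score cannot be improved by a single swap is Pareto optimal, extends to a Pareto optimal committee of size $k+1$, and can be reconfigured into a committee of maximum approval score through Pareto optimal committees. If $n\ge 216k^2\ln(nm)/\varepsilon$, this holds with probability at least $1-1/n$. For arbitrary $k$, we give a deterministic polynomial-time algorithm whose output always satisfies the proportionality axiom EJR+ and has the three properties above with probability $1-O(\sqrt\zeta)$. When $m$ is polynomial in $n$, a noise level of $n^{-1/15}$ suffices for these probabilities to tend to one.
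\end{abstract}

\section{Introduction}

In approval-based multiwinner voting, each voter names the candidates they approve, and a committee of $k$ candidates is chosen from these ballots. For example, a library that can afford $k$ journal subscriptions may ask its readers which journals they would use. Two demands on the outcome suggest themselves. It should be efficient: no other selection should give some reader more approved journals while giving no reader fewer. This is \emph{Pareto optimality}. It should also be proportional: a large group of readers with a common interest should receive a corresponding share of the subscriptions. This is formalized by \emph{justified representation} (JR) and by stronger axioms such as \emph{EJR+} \citep{Aziz17,BP23}.

Proportional Approval Voting (PAV) meets both demands but is NP-hard to compute. Its local search variant, which replaces one candidate at a time, runs in polynomial time and remains proportional \citep{Aziz18,BP23}. It loses Pareto optimality, because a Pareto improvement may replace many candidates at once. Whether any polynomial-time rule meets both demands was a well-known question \citep{LS23}. \citet{Dong26} recently answered it negatively, assuming $\mathrm P\ne\mathrm{NP}$.

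\citet{Sch26} showed that the situation is much better on the Candidate Interval and Voter Interval domains. There, every dominated committee has a Pareto improvement that replaces just one candidate, a property called \emph{Single Dominance Only} (SDO). It follows that Pareto optimality and EJR+ can be achieved together in polynomial time, that each Pareto optimal committee extends to a larger one, and that any two of the same size are connected by single swaps through Pareto optimal committees. Sch\"unke expected the last two statements to hold for all profiles, but \citet{Becker26} found counterexamples.

These results leave a gap. The positive ones require an exact one-dimensional structure, while the negative ones concern carefully built profiles. We ask whether single swaps are enough on a typical profile close to an \emph{arbitrary} given one.

\subsection{Our Contribution}

We work in a smoothed model. An adversary fixes, for each voter and each candidate, an approval probability in $[\varepsilon,1-\varepsilon]$, and all approvals are then drawn independently. For instance, the adversary may write down any profile, after which every entry is flipped with probability $\varepsilon$. All guarantees refer to the resulting profile, which is the only thing a voting rule sees. For $n$ voters and $m$ candidates, let
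\[
\zeta\coloneqq\frac{\ln^2(nm)}{\varepsilon^7\sqrt n}.
\]
This quantity tends to zero if $m$ is polynomial in $n$ and $\varepsilon\ge n^{-1/15}$. It also does so if $\varepsilon$ is constant and $\ln m=o(n^{1/4})$.

Our main result is Theorem~\ref{thm:main}. For each $k\le n$, with probability $1-O(\zeta)$, every committee at which local search for PAV can stop
\begin{enumerate}[label=(\alph*),nosep]
\item is Pareto optimal,
\item remains Pareto optimal after adding a suitable candidate, and after removing a suitable member, and
\item is connected to the committees of maximum approval score by single swaps through Pareto optimal committees.
\end{enumerate}
Pareto optimality is meant exactly, and the statement covers all starting committees and all orders of swaps at once. Part (c) shows that the canonical configuration proposed by \citet{Sch26} can be reached from all of these committees, including the PAV winners.

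In Section~\ref{sec:small}, we play two facts against each other. In a smoothed profile, a Pareto improvement that replaces few candidates leaves few voters indifferent. At a local optimum of PAV, every Pareto improvement leaves many voters indifferent. This already gives (a)--(c) with probability at least $1-1/n$ when $n\ge216k^2\ln(nm)/\varepsilon$ (Theorem~\ref{thm:small}).

For large committees there are too many possible improvements for this argument. In Section~\ref{sec:large}, we therefore compare local optima with a fractional optimum, which assigns a score to each candidate and selects those above a threshold. The main step is to show that few candidates are close to this threshold, although the scores and the threshold all depend on the noise. It follows that a Pareto improvement of a local optimum can replace only few candidates.

In Section~\ref{sec:algorithm}, we remove the restriction on $k$ from the algorithmic question. We give a deterministic polynomial-time algorithm whose output satisfies EJR+ on every profile and, for every $k$, has properties (a)--(c) with probability $1-O(\sqrt\zeta)$ (Theorem~\ref{thm:algorithm}). The algorithm does not need to know $\varepsilon$.

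In Section~\ref{sec:limits}, we show that noise does not make Pareto optimality automatic. Smoothed profiles can violate SDO and have dominated EJR+ committees. We also show that, for fixed $m$ and $k$, the noise level in Theorem~\ref{thm:small} is in general optimal up to a logarithmic factor.

\subsection{Related Work}

Testing Pareto optimality of a committee is coNP-complete \citep{AM20}. \citet{Becker26} study the stronger notion of fractional Pareto optimality. They show that it holds exactly for the maximizers of a positively weighted approval score, that these committees are extendable and connected, and that it agrees with Pareto optimality on linearly consistent profiles. They also show that PAV can violate it. \citet{PVY26} study the worst-case efficiency of local search for PAV and show, among other things, that its output can be fractionally dominated by a factor approaching two. To our knowledge, earlier polynomial-time guarantees of exact Pareto optimality together with proportionality require a restricted domain or a bounded parameter.

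Smoothed analysis is due to \citet{ST04}. It was brought to social choice by \citet{BHR20} and \citet{Xia20}. Noise does not always help: \citet{XZ22} show that several winner determination problems for ranked ballots remain hard in a semi-random model.

Our proofs use several known ideas. Averaging PAV scores over swaps goes back to \citet{Aziz17,Aziz18}. That good solutions of a random integer program differ from the fractional optimum mainly in variables of small reduced cost is central to the work of \citet{DF89} and \citet{BV04}. Lemma~\ref{lem:anti} is a relative form of the Littlewood--Offord bound of \citet{Erdos45}, which we prove by the standard count of pivotal coordinates. Section~\ref{sec:algorithm} uses the linear relaxation of PAV \citep{Peters18} and pipage rounding \citep{AS04}.

\section{Preliminaries}

A \emph{voting instance} $(C,V,\mathcal A,k)$ consists of a set $C$ of $m$ candidates, voters $V=\{1,\dots,n\}$, a profile $\mathcal A=(A_1,\dots,A_n)$ of approval sets $A_i\subseteq C$, and a committee size $k$. We assume $1\le k<m$. We write $V(c)$ for the set of voters approving $c$, and $W+d$ and $W-c$ for adding and removing a candidate. Throughout, $L\coloneqq\ln(nm)$, and all constants hidden in $O(\cdot)$ are absolute.

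For $x\in\R^C$, let $u_i(x)\coloneqq\sum_{c\in A_i}x_c$. We identify a committee $W\subseteq C$ with its indicator vector, so $u_i(W)=|A_i\cap W|$. A committee $T$ \emph{dominates} $W$ if $|T|=|W|$ and $u_i(T)\ge u_i(W)$ for all voters, with at least one strict inequality. A committee is \emph{Pareto optimal} if no committee dominates it. The \emph{reconfiguration graph} $\Gamma_{Po}(\mathcal A,k)$ has the Pareto optimal size-$k$ committees as nodes, two of them being adjacent if they share $k-1$ candidates.

A size-$k$ committee $W$ satisfies \emph{EJR+} if there are no candidate $d\notin W$ and integer $\ell\ge1$ such that at least $\ell n/k$ voters $i\in V(d)$ have $u_i(W)<\ell$.

\begin{definition}
Let $0<\varepsilon\le1/2$. A random profile is \emph{$\varepsilon$-smoothed} if the $nm$ events $c\in A_i$ are independent and each has probability in $[\varepsilon,1-\varepsilon]$.
\end{definition}

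We give a name to the three properties we are after.

\begin{definition}
A size-$k$ committee $W$ is \emph{well-placed} if
\begin{enumerate}[label=(\alph*),nosep]
\item $W$ is Pareto optimal,
\item $W+d$ and $W-c$ are Pareto optimal for some $d\notin W$ and some $c\in W$, and
\item $W$ is connected in $\Gamma_{Po}(\mathcal A,k)$ to every size-$k$ committee of maximum approval score $\sum_iu_i(\cdot)$.
\end{enumerate}
\end{definition}

For positive voter weights $w\in\R^V_{>0}$, the \emph{$w$-score} of $x$ is $\sigma_w(x)\coloneqq\sum_iw_iu_i(x)$. In particular, a single candidate has score $\sigma_w(c)=\sum_{i\in V(c)}w_i$. For a size-$k$ committee $W$, let
\[
\gap_w(W)\coloneqq\max_{|T|=k}\sigma_w(T)-\sigma_w(W).
\]
The next lemma is contained in the results of \citet{Becker26}. We include the short proof.

\begin{lemma}\label{lem:weighted}
If $\gap_w(W)=0$ for some positive weights $w$, then $W$ is well-placed.
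\end{lemma}
\begin{proof}
A committee of maximum $w$-score for its size is Pareto optimal. Adding a best non-member or removing a worst member gives another such committee, so (a) and (b) hold.

For fixed weights, the size-$k$ maximizers differ only in the choice among tied candidates, so they are connected by swaps. Now consider the weights $(1-t)w+t\mathbf 1$ for $t\in[0,1]$. For each committee, the set of $t$ at which it is a maximizer is closed. Grouping these sets by the components of $\Gamma_{Po}(\mathcal A,k)$ partitions $[0,1]$ into finitely many closed sets. Only one of them can be nonempty, which gives (c).
\end{proof}

Let $H(j)=1+\frac12+\dots+\frac1j$ and $\PAV(W)=\sum_iH(u_i(W))$. We call a size-$k$ committee $W$ \emph{swap-stable} if
\[
\PAV(W-c+d)-\PAV(W)\le\tau\coloneqq\frac n{8k^2}\qquad\text{for all }c\in W,\ d\notin W.
\]
Every exact local optimum, and hence every PAV winner, is swap-stable. Since $0\le\PAV\le nH(k)$, performing swaps that gain more than $\tau$ leads from any committee to a swap-stable one in at most $8k^2H(k)$ steps.

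The \emph{PAV weights} of $W$ are $w_i=1/(1+u_i(W))$. As $1/u_i(W)=w_i+w_i/u_i(W)$ whenever $u_i(W)\ge 1$, swap-stability says that
\begin{equation}\label{eq:swap}
\sigma_w(d)-\sigma_w(c)\le\tau+\sum_{i\in V(c)\setminus V(d)}\frac{w_i}{u_i(W)}\qquad\text{for all }c\in W,\ d\notin W.
\end{equation}
The following lemma is standard \citep{Aziz18,BP23}.

\begin{lemma}\label{lem:ejr}
Let $W$ have PAV weights $w$. If $\sigma_w(d)<n/k$ for all $d\notin W$, then $W$ satisfies EJR+. Every swap-stable committee meets this condition.
\end{lemma}
\begin{proof}
A violation of EJR+ at $d$ consists of at least $\ell n/k$ voters of weight at least $1/\ell$, so $\sigma_w(d)\ge n/k$.

For the second claim, fix $d\notin W$ and sum $\PAV(W-c+d)-\PAV(W)$ over $c\in W$. A voter in $V(d)$ contributes $(k-u_i(W))w_i=(k+1)w_i-1$, and every other voter contributes at least $-1$. Thus $(k+1)\sigma_w(d)-n\le k\tau<n/k$, which gives $\sigma_w(d)<n/k$.
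\end{proof}

\section{Small Committees}\label{sec:small}

\subsection{A Sufficient Condition for Pareto Optimality}

An \emph{exchange} of size $s\ge1$ is a pair $(U,S)$ of disjoint sets of $s$ candidates each. We think of $U$ as leaving a committee and of $S$ as entering it. The exchange is \emph{harmless} if $u_i(S)\ge u_i(U)$ for all voters, and voter $i$ is \emph{indifferent} if $u_i(S)=u_i(U)$.

An indifferent voter is one flipped approval away from objecting. Hence a harmless exchange should not leave many voters indifferent. This statement involves only the exchange and not the committee it is applied to, so we can use it for committees that depend on the noise.

\begin{lemma}\label{lem:ties}
In an $\varepsilon$-smoothed profile, the following event $\mathcal E$ has probability at least $1-1/n$: for every $s\ge1$, every harmless exchange of size $s$ leaves fewer than $9sL/\varepsilon$ voters indifferent.
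\end{lemma}
\begin{proof}
Fix an exchange $(U,S)$ of size $s$. Then $Z_i\coloneqq u_i(S)+s-u_i(U)$ is a sum of $2s$ independent bits, each of which equals one with probability in $[\varepsilon,1-\varepsilon]$. Voter $i$ is indifferent if $Z_i=s$ and loses if $Z_i<s$.

In an outcome with $s$ ones, there are $s$ ways to turn a one into a zero, and each multiplies the probability by at least $\varepsilon$. Every outcome with $s-1$ ones arises in $s+1$ such ways. Hence $\Pr[Z_i=s-1]\ge\frac\varepsilon2\Pr[Z_i=s]$.

Let $M_i$ be $0$, $1+\varepsilon/2$ or $1$, according to whether $Z_i<s$, $Z_i=s$ or $Z_i>s$. The $M_i$ are independent, and we have just shown that $\E M_i\le1$. By Markov's inequality for $\prod_iM_i$, the exchange is harmless with at least $h$ indifferent voters with probability at most $(1+\varepsilon/2)^{-h}\le e^{-\varepsilon h/3}$. For $h=9sL/\varepsilon$, this is $(nm)^{-3s}$. There are at most $m^{2s}$ exchanges of size $s$, and $\sum_{s\ge1}(n^3m)^{-s}\le1/n$.
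\end{proof}

On the event $\mathcal E$, the hypothesis of Lemma~\ref{lem:weighted} can be relaxed. It is enough that the gap is too small to benefit almost all voters, and that all committees of at least the same score are nearby.

\begin{definition}
A size-$k$ committee $W$ is \emph{$(\rho,h)$-supported} if there are positive weights $w$ such that
\begin{enumerate}[label=(S\arabic*),nosep,leftmargin=3em]
\item every set of more than $n-h$ voters has total weight greater than $\gap_w(W)$, and
\item every size-$k$ committee $T$ with $\sigma_w(T)\ge\sigma_w(W)$ satisfies $|T\setminus W|\le\rho$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:criterion}
Suppose that $\mathcal E$ holds and that $W$ is $(\rho,h)$-supported with $h\ge9(2\rho+1)L/\varepsilon$. Then $W$ is well-placed.
\end{lemma}
\begin{proof}
Let $w$ be the supporting weights. We first observe that no committee $Y$ dominates a committee $X$ with
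\begin{equation}\label{eq:forbidden}
\sigma_w(Y)-\sigma_w(X)\le\gap_w(W)\qquad\text{and}\qquad|Y\setminus X|\le2\rho+1.
\end{equation}
Indeed, the voters who strictly prefer $Y$ would have total weight at most $\gap_w(W)$. By (S1), the harmless exchange $(X\setminus Y,Y\setminus X)$ would leave at least $h$ voters indifferent, contradicting $\mathcal E$.

Let $X$ be any size-$k$ committee with $\sigma_w(X)\ge\sigma_w(W)$. If $Y$ dominated $X$, then (S2) would apply to both committees, and \eqref{eq:forbidden} would hold. So $X$ is Pareto optimal, and in particular (a) holds. Starting from $W$, we may therefore perform swaps that increase the $w$-score without leaving $\Gamma_{Po}(\mathcal A,k)$. This ends at a committee with gap zero, and Lemma~\ref{lem:weighted} gives (c).

For (b), let $d$ be a non-member of maximum $w$-score, and suppose that $Y$ dominates $W+d$. Pick $y\in Y\setminus W$. Since $\sigma_w(y)\le\sigma_w(d)$, we have
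\[
0<\sigma_w(Y)-\sigma_w(W+d)\le\sigma_w(Y-y)-\sigma_w(W)\le\gap_w(W).
\]
Applying (S2) to $Y-y$ gives $|Y\setminus(W+d)|\le\rho+1$. Thus \eqref{eq:forbidden} holds for $X=W+d$, a contradiction.

Finally, let $c$ be a member of minimum $w$-score, and suppose that $Y$ dominates $W-c$. Pick $y\in W\setminus Y$. Then $\sigma_w(y)\ge\sigma_w(c)$, and the same argument applies with $Y+y$ in place of $Y-y$.
\end{proof}

\subsection{The Gap of a Swap-Stable Committee}

Giving every voter one more approved member raises the $w$-score by $\sum_iw_i$. We now show that, on every profile, the gap of a swap-stable committee falls short of this amount by a definite margin. In expressions of the form $t_i/u_i$, we read $0/0$ as $0$.

\begin{lemma}\label{lem:gap}
A swap-stable committee $W$ with PAV weights $w$ satisfies
\[
\gap_w(W)\le\sum_iw_i-\frac n{8k}.
\]
Consequently, if every set of fewer than $h$ voters has total weight less than $n/(8k)$, then $W$ is $(k,h)$-supported.
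\end{lemma}
\begin{proof}
Let $T$ be a size-$k$ committee of maximum $w$-score. If $T=W$, the bound follows from $w_i\ge1/(k+1)$. Otherwise, let $U=W\setminus T$, let $d$ have maximum score in $T\setminus W$, and write $u_i=u_i(W)$ and $t_i=u_i(U)$. By \eqref{eq:swap},
\[
\gap_w(W)\le\sum_{c\in U}\bigl(\sigma_w(d)-\sigma_w(c)\bigr)\le k\tau+\sum_{i\notin V(d)}w_i\frac{t_i}{u_i}.
\]
The last sum is at most $\sum_iw_it_i/u_i$. It is also at most $\sum_iw_i-\sigma_w(d)$, where $k\sigma_w(d)\ge\sigma_w(T\setminus W)\ge\sigma_w(U)=\sum_iw_it_i$. Averaging these two bounds yields
\[
\gap_w(W)\le k\tau+\sum_iw_i-\frac12\sum_iw_i\Bigl(1-\frac{t_i}{u_i}+\frac{t_i}k\Bigr).
\]
If $u_i\ge1$, the bracket is at least $u_i/k$ because $0\le t_i\le u_i\le k$. The corresponding summand is then at least $1/(2k)$. If $u_i=0$, the summand is $1$. As $k\tau=n/(8k)$, the bound follows.

For the consequence, (S1) follows by taking complements, and (S2) is trivial for $\rho=k$.
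\end{proof}

\begin{theorem}\label{thm:small}
In an $\varepsilon$-smoothed profile with $n\ge216k^2L/\varepsilon$, with probability at least $1-1/n$, every swap-stable committee is well-placed.
\end{theorem}
\begin{proof}
PAV weights are at most one. By Lemma~\ref{lem:gap}, every swap-stable committee is therefore $(k,n/(8k))$-supported. Since $n/(8k)\ge27kL/\varepsilon\ge9(2k+1)L/\varepsilon$, Lemmas~\ref{lem:ties} and~\ref{lem:criterion} apply.
\end{proof}

\section{Large Committees}\label{sec:large}

The proof above stops working before $k$ reaches $\sqrt n$. To go further, we need more indifferent voters and smaller exchanges. We obtain both by comparing swap-stable committees with a fractional optimum. In the lemmas of this section, we assume that the profile is $\varepsilon$-smoothed and that
\begin{equation}\label{eq:standing}
\varepsilon k\ge24L\qquad\text{and}\qquad\varepsilon n\ge16L.
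\end{equation}
We use the abbreviations
\[
\beta\coloneqq\frac2{\varepsilon k},\qquad\kappa\coloneqq n\beta^2=\frac{4n}{\varepsilon^2k^2},\qquad\eta\coloneqq8\sqrt{\frac L{\varepsilon n}}.
\]
Here $\beta$ will bound the weight of a voter, and $\kappa$ will bound how much a score changes when one candidate is deleted.

\subsection{The Fractional Optimum}

Let $P\coloneqq\{x\in[0,1]^C:\sum_cx_c=k\}$. Let $x^*$ maximize $\sum_i\ln(1+u_i(x))$ over $P$, and put $w^*_i\coloneqq1/(1+u_i(x^*))$. By strict concavity of the logarithm, $w^*$ does not depend on the choice of the maximizer. We write $\sigma^*$ for $\sigma_{w^*}$, and $\lambda$ for the $k$-th highest value of $\sigma^*(c)$, which we call the \emph{threshold}.

By first-order optimality, $x^*$ maximizes the linear function $\sigma^*$ over $P$. Hence $\sigma^*(x^*)$ is the sum of the $k$ highest scores, and
\begin{equation}\label{eq:threshold}
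x^*_c=1\ \text{ if }\sigma^*(c)>\lambda,\qquad x^*_c=0\ \text{ if }\sigma^*(c)<\lambda.
\end{equation}

For each candidate $c$, define $x^c$ and $w^c$ in the same way under the additional constraint $x_c=0$. The weights $w^c$ do not depend on who approves $c$.

For later use, we also extend $H$ to a concave function on $\R$ by linear interpolation, with $H(u)=u$ for $u\le1$. Let $\tilde x$ denote any maximizer of $\sum_iH(u_i(x))$ over $P$.

\begin{lemma}\label{lem:utility}
The following event $\mathcal U$ has probability at least $1-1/(nm)$: every voter has utility at least $\varepsilon k/2$ under $x^*$, under every $x^c$, and under every choice of $\tilde x$. On $\mathcal U$, all weights $w^*_i$ and $w^c_i$ are at most $\beta$.
\end{lemma}
\begin{proof}
Fix one of these $m+2$ maximization problems and a voter $i$. Let $y$ maximize the objective with the term of voter $i$ omitted, where $y$ is chosen as a function of the other ballots. Every maximizer $x$ of the full objective has $u_i(x)\ge u_i(y)$. Otherwise, $y$ would be strictly better in the term of $i$ and at least as good in the sum of the other terms.

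Given the other ballots, $u_i(y)$ is a sum of independent variables in $[0,1]$ with mean at least $\varepsilon k$. By the Chernoff bound and \eqref{eq:standing}, it is below $\varepsilon k/2$ with probability at most $e^{-\varepsilon k/8}\le(nm)^{-3}$. A union bound over the $n(m+2)$ choices completes the proof.
\end{proof}

Next, we show that a single candidate has little effect on the weights.

\begin{lemma}\label{lem:stable}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Let $v,v'\in(0,\beta]^V$ and $b\in[-1,1]^V$ satisfy $\sum_i(v_i-v_i')(1/v_i-1/v_i'+b_i)\ge0$. Then $\|v-v'\|_1\le\kappa$.
\item On $\mathcal U$, we have $\|w^*-w^c\|_1\le\kappa$ for every candidate $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put $\omega_i=v_iv_i'$ and $\Delta_i=1/v_i-1/v_i'$, so that $v_i-v_i'=-\omega_i\Delta_i$. The hypothesis gives $\sum_i\omega_i\Delta_i^2\le\sum_i\omega_i|\Delta_i|=\|v-v'\|_1$. By the Cauchy--Schwarz inequality,
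\[
\|v-v'\|_1^2\le\sum_i\omega_i\cdot\sum_i\omega_i\Delta_i^2\le\kappa\,\|v-v'\|_1.
\]

For (ii), let $y=x^*-x^c$. Its entries sum to zero, and $y_c=x^*_c\in[0,1]$. We can therefore choose $z\in\R^C$ with $z_c=y_c$, with $\min\{y_d,0\}\le z_d\le0$ for all $d\ne c$, and with entries summing to zero. Then $|u_i(z)|\le1$ for every voter.

The vector $y'=y-z$ has $y'_c=0$, its entries sum to zero, and each $y'_d$ lies between $0$ and $y_d$. Thus $x^*-y'$ lies in $P$, and $x^c+y'$ lies in $P$ and vanishes at $c$. First-order optimality of $x^*$ and $x^c$ gives $\sigma_{w^*}(y')\ge0\ge\sigma_{w^c}(y')$. Hence $\sum_i(w^*_i-w^c_i)u_i(y')\ge0$. Since $u_i(y')=1/w^*_i-1/w^c_i-u_i(z)$, part (i) applies.
\end{proof}

We now relate swap-stable committees to $x^*$. For $\theta>0$, let
\[
r(\theta)\coloneqq\bigl|\{c\in C:|\sigma^*(c)-\lambda|\le\theta\}\bigr|\ge1
\]
be the number of candidates within $\theta$ of the threshold.

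\begin{lemma}\label{lem:proximity}
Suppose that $\mathcal U$ holds, and let $W$ be swap-stable.
\begin{enumerate}[label=(\roman*),nosep]
\item If $k\ge896/\varepsilon^2$, then $W$ is $(k,\varepsilon n/192)$-supported.
\item If $r\coloneqq r(73\kappa)$ is at most $\varepsilon^2k/1168$, then $W$ is $(2r,n/2)$-supported.
\end{enumerate}
\end{lemma}
\begin{proof}
For a size-$k$ committee $T$, let
\[
s_T\coloneqq\tfrac12\|x^*-T\|_1=\sum_{c\in T}(1-x^*_c)=\sum_{d\notin T}x^*_d\le k.
\]
Let $w$ be the PAV weights of $W$, and write $u_i=u_i(W)$ and $t_i=\sum_{c\in W\cap A_i}(1-x^*_c)$. Note that $t_i\le\min\{u_i,s_W\}$. Multiplying \eqref{eq:swap} by $(1-x^*_c)x^*_d/s_W$ and summing over all pairs gives
\[
\sigma_w(x^*)-\sigma_w(W)\le s_W\tau+\sum_iw_i\frac{t_i}{u_i}.
\]
This also holds if $s_W=0$, since then $x^*=W$.

Put $q_i=w_i/w^*_i$. We have $\sigma^*(x^*)-\sigma^*(W)=\gap_{w^*}(W)$ and $(w_i-w^*_i)(u_i(x^*)-u_i)=q_i+1/q_i-2\ge0$. The inequality therefore reads
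\[
\gap_{w^*}(W)+\sum_i\Bigl(q_i+\frac1{q_i}-2\Bigr)\le s_W\tau+\sum_iw_i\frac{t_i}{u_i}.
\]
Let $B=\{i:q_i>6\}$ be the set of voters who are much worse off under $W$ than under $x^*$. For $i\in B$, we use $w_it_i/u_i\le1$ and $q_i-3\ge q_i/2$. For $i\notin B$, we have $w_i\le6\beta$, so $w_it_i/u_i$ is at most $6\beta$ and also at most $2w_i^2s_W\le72\beta^2s_W$. Together with $\tau\le\kappa$ and $k\tau\le n\beta$, this yields
\begin{equation}\label{eq:proximity}
\gap_{w^*}(W)+\frac12\sum_{i\in B}q_i\le\min\{7n\beta,\ 73\kappa s_W\}.
\end{equation}

For (i), the first bound in \eqref{eq:proximity} gives $\sum_{i\in B}w_i\le\beta\sum_{i\in B}q_i\le14\kappa\le n/(16k)$. A set of fewer than $\varepsilon n/192$ voters thus has weight less than
\[
\frac n{16k}+6\beta\cdot\frac{\varepsilon n}{192}=\frac n{8k},
\]
and Lemma~\ref{lem:gap} applies.

For (ii), we use the weights $w^*$. Let $\theta=73\kappa$. By \eqref{eq:threshold}, every size-$k$ committee $T$ satisfies
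\[
\gap_{w^*}(T)=\sum_c|\sigma^*(c)-\lambda|\cdot|x^*_c-T_c|\ge\theta(2s_T-r).
\]
For $T=W$, comparing with \eqref{eq:proximity} gives $s_W\le r$, and hence $\gap_{w^*}(W)\le\theta r\le n/(4k)$. As $w^*_i\ge1/(k+1)\ge1/(2k)$, condition (S1) holds for $h=n/2$.

If $\sigma^*(T)\ge\sigma^*(W)$, then $\theta(2s_T-r)\le\gap_{w^*}(T)\le\theta r$, so $s_T\le r$. Hence $|T\setminus W|\le s_T+s_W\le2r$, which is (S2).
\end{proof}

\subsection{Few Candidates Are Close to the Threshold}

It remains to bound $r(\theta)$. Since $m$ may be far larger than $k$, it is not enough to show that each candidate is unlikely to be close to the threshold. We show instead that landing close to the threshold is much less likely than landing above it, which at most $k$ candidates can do. We begin with fixed weights.

\begin{lemma}\label{lem:anti}
Let $a_1,\dots,a_n$ be independent bits, each equal to one with probability in $[\varepsilon,1-\varepsilon]$. Let $X=\sum_iv_ia_i$, where $v_i\ge v_0>0$ for all $i$. For every $t\in\R$ and every positive integer $J$ with $J\eta\le1/2$,
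\[
\Pr[t\le X<t+Jv_0]\le2J\eta\Pr[X\ge t+Jv_0]+12Je^{-2L}.
\]
\end{lemma}
\begin{proof}
We first show that, for every $t$,
\begin{equation}\label{eq:onestep}
\Pr[t\le X<t+v_0]\le\eta\Pr[X\ge t]+6e^{-2L}.
\end{equation}
Each bit can be generated by tossing a fair coin with probability $2\varepsilon$, and a suitably biased coin otherwise. Let $N$ be the number of fair coins. By the Chernoff bound and \eqref{eq:standing}, $\Pr[N<\varepsilon n]\le e^{-\varepsilon n/4}\le e^{-2L}$. Condition on the set of fair coins and on all other bits, and assume $N\ge\varepsilon n$.

Let $Z$ be the number of ones among the fair coins. Let $f$ and $g$ be the indicators of $X\ge t$ and of $t\le X<t+v_0$, respectively. Since $f$ is monotone, for each fair coin $j$ the value $\E[f\cdot(2a_j-1)]$ is the probability that $a_j=1$ and that changing $a_j$ to zero changes $f$. This event occurs whenever $g=1$ and $a_j=1$. Summing over $j$ gives
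\[
\E[gZ]\le\E[f\cdot(2Z-N)].
\]
By Hoeffding's inequality, each of the events $Z>N/2+\sqrt{NL}$ and $Z<N/2-\sqrt{NL}$ has probability at most $e^{-2L}$. Moreover, $\sqrt{NL}\le N/4$ by \eqref{eq:standing}. Therefore
\[
\frac N4\bigl(\E g-e^{-2L}\bigr)\le2\sqrt{NL}\,\E f+Ne^{-2L}.
\]
This gives $\E g\le\eta\,\E f+5e^{-2L}$, and removing the conditioning proves \eqref{eq:onestep}.

Now let $p=\Pr[t\le X<t+Jv_0]$. Summing \eqref{eq:onestep} over $J$ consecutive intervals yields $p\le J\eta\,(p+\Pr[X\ge t+Jv_0])+6Je^{-2L}$. The claim follows from $J\eta\le1/2$.
\end{proof}

We cannot apply this lemma to $\sigma^*(c)$ directly, because $w^*$ and $\lambda$ depend on who approves $c$. We apply it to the weights $w^c$ and transfer the result by Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:sparse}
For all $\theta\ge\kappa$ and $0<R\le k$,
\[
\Pr[\,\mathcal U\text{ and }r(\theta)>R\,]\le\frac{2+8\eta k(1+12\theta k)}R.
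\]
\end{lemma}
\begin{proof}
Let $J=\lfloor6\theta(k+1)\rfloor+1\le1+12\theta k$. If $J\eta>1/2$, the right-hand side exceeds one, so assume $J\eta\le1/2$. Note that $k\ge2$ by \eqref{eq:standing}.

For a candidate $c$, let $X_c=\sigma_{w^c}(c)$. For $j\in\{k-1,k\}$, let $\mu^c_j$ be the $j$-th highest $w^c$-score in $C-c$. On $\mathcal U$, Lemma~\ref{lem:stable} shows that the $w^c$-score and the $w^*$-score of any candidate differ by at most $\kappa$. The same then holds for the $j$-th highest scores in $C-c$. This has two consequences on $\mathcal U$.

First, sort $C$ by $w^*$-score, breaking ties in a fixed way. Unless $c$ is in position $k$, the threshold $\lambda$ is the $(k-1)$-th or the $k$-th highest $w^*$-score in $C-c$. So, with at most one exception, every candidate counted by $r(\theta)$ satisfies $|X_c-\mu^c_j|\le\theta+2\kappa\le3\theta$ for some $j\in\{k-1,k\}$.

Second, if $X_c>\mu^c_k+2\kappa$, then $\sigma^*(c)$ exceeds the $k$-th highest $w^*$-score in $C-c$. This holds for at most $k$ candidates. Using Lemma~\ref{lem:utility} for the complement of $\mathcal U$, we get
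\[
\sum_c\Pr[X_c>\mu^c_k+2\kappa]\le k+\frac m{nm}\le2k.
\]

Now condition on the approvals of all candidates other than $c$. This fixes $w^c$ and both values $\mu^c_j$. Apply Lemma~\ref{lem:anti} with $v=w^c$, $v_0=1/(k+1)$ and $t=\mu^c_j-3\theta$. As $Jv_0>6\theta$ and $\mu^c_j\ge\mu^c_k$, removing the conditioning gives
\[
\Pr[\,|X_c-\mu^c_j|\le3\theta\,]\le2J\eta\Pr[X_c>\mu^c_k+2\kappa]+12Je^{-2L}.
\]
We sum over $c$ and $j$, and use $J\le1/(2\eta)\le\sqrt n/16$, to obtain
\[
\E[r(\theta)\cdot\mathbf 1_{\mathcal U}]\le1+8J\eta k+\frac{24J}{n^2m}\le2+8J\eta k.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Pareto Optimality, Monotonicity and Reconfiguration}

We can now prove our main result. Recall that $\zeta=L^2/(\varepsilon^7\sqrt n)$.

\begin{theorem}\label{thm:main}
In an $\varepsilon$-smoothed profile, the probability that some swap-stable size-$k$ committee is not well-placed is
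\[
O\Bigl(\zeta+k\Bigl(\frac L{\varepsilon n}\Bigr)^{3/2}\Bigr).
\]
In particular, if $k\le n$, then with probability $1-O(\zeta)$ every swap-stable committee is well-placed.
\end{theorem}
\begin{proof}
We may assume that $\zeta$ is below a sufficiently small absolute constant, as the claim is trivial otherwise. Then $n$ is large, $L\ge1$ and $\varepsilon n\ge16L$. We distinguish three cases by the committee size.

\emph{Case 1: $k^2\le\varepsilon n/(216L)$.} Theorem~\ref{thm:small} bounds the probability by $1/n\le\zeta$.

In the remaining cases,
\[
k>\sqrt{\frac{\varepsilon n}{216L}}=\frac{L^{3/2}}{\sqrt{216}\,\varepsilon^{13/2}\zeta}\ge\max\Bigl\{\frac{24L}\varepsilon,\frac{896}{\varepsilon^2}\Bigr\}.
\]
Thus \eqref{eq:standing} holds, and $\mathcal E$ and $\mathcal U$ both occur except with probability $2/n\le2\zeta$.

\emph{Case 2: Case 1 does not apply and $k\le\varepsilon^2n/(5184L)$.} On $\mathcal U$, Lemma~\ref{lem:proximity}(i) shows that every swap-stable committee is $(k,\varepsilon n/192)$-supported. Since $\varepsilon n/192\ge27kL/\varepsilon$, Lemma~\ref{lem:criterion} applies on $\mathcal E$.

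\emph{Case 3: Case 1 does not apply and $k>\varepsilon^2n/(5184L)$.} Let $r=r(73\kappa)$ and
\[
R=\min\Bigl\{\frac{\varepsilon^2k}{1168},\ \frac{\varepsilon n}{90L}\Bigr\}.
\]
Suppose that $\mathcal E$ and $\mathcal U$ hold and that $r\le R$. By Lemma~\ref{lem:proximity}(ii), every swap-stable committee is $(2r,n/2)$-supported. As $9(4r+1)L/\varepsilon\le45rL/\varepsilon\le n/2$, Lemma~\ref{lem:criterion} applies again.

It remains to bound the probability that $\mathcal U$ holds and $r>R$. We have $\kappa k^2=4n/\varepsilon^2$ and $\eta n\ge2$. By Lemma~\ref{lem:sparse} and the lower bound on $k$, this probability is
\[
O\biggl(\eta\Bigl(k+\frac n{\varepsilon^2}\Bigr)\Bigl(\frac1{\varepsilon^2k}+\frac L{\varepsilon n}\Bigr)\biggr)
=O\Bigl(\frac{\eta L}{\varepsilon^6}+\frac{\eta Lk}{\varepsilon n}\Bigr)
=O\Bigl(\zeta+k\Bigl(\frac L{\varepsilon n}\Bigr)^{3/2}\Bigr).
\]
Finally, for $k\le n$, the last term is at most $\zeta$.
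\end{proof}

Since PAV winners are swap-stable, the theorem also connects the outcomes of different voting rules, a question raised by \citet{Sch26}.

\begin{corollary}
In an $\varepsilon$-smoothed profile with $k\le n$, with probability $1-O(\zeta)$, one component of $\Gamma_{Po}(\mathcal A,k)$ contains all PAV winners, all swap-stable committees and all committees of maximum approval score.
\end{corollary}

\subsection{An Algorithm for Every Committee Size}\label{sec:algorithm}

The bound of Theorem~\ref{thm:main} becomes trivial when $k$ approaches $n^{3/2}$. For such large committees, rounding a fractional solution changes the utilities very little in relative terms. We show that the spread in the scores caused by the noise is enough to absorb this change.

\begin{algorithm}[ht]
\caption{EJR+ on every profile, Pareto optimal with high probability}
\label{alg:main}
compute a maximizer $\tilde x$ of $\sum_iH(u_i(x))$ over $P$\;
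$x\gets$ a vertex of $\{y\in P:u_i(y)=u_i(\tilde x)\text{ for all }i\in V\}$\;
\While{$x$ has two fractional entries $x_c$ and $x_d$}{
shift mass between $x_c$ and $x_d$ until one of them is integral, in the direction that results in the smaller value of $Q(x)\coloneqq\sum_i(u_i(x)-u_i(\tilde x))^2$\;
}
$W\gets\{c:x_c=1\}$, and let $w$ be the PAV weights of $W$\;\label{line:round}
\lIf{$\sigma_w(d)<n/k$ for all $d\notin W$}{\Return $W$}\label{line:test}
\While{some swap increases $\PAV(W)$ by more than $\tau$}{perform such a swap\;}
\Return $W$\;
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg:main} runs in polynomial time and returns a size-$k$ committee satisfying EJR+ on every voting instance. For every $k$, its output on an $\varepsilon$-smoothed profile is well-placed, and in particular Pareto optimal, with probability $1-O(\sqrt\zeta)$.
\end{theorem}
\begin{proof}
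The first two lines solve linear programs of polynomial size, since $H$ is concave with $k$ linear pieces on $[0,k]$. The vertex $x$ has at most $n+1$ fractional entries. As the entries sum to $k$, there is never exactly one fractional entry. So the first loop ends after at most $n$ iterations with an integral vector. The second loop takes at most $8k^2H(k)$ iterations. In both cases in which the algorithm returns, EJR+ follows from Lemma~\ref{lem:ejr}.

From now on, $W$ and $w$ denote the rounded committee and its weights from line~\ref{line:round}. We first establish two facts that hold on every profile.

By the optimality conditions for $\tilde x$, there are supergradients $\tilde w_i$ of $H$ at $u_i(\tilde x)$ such that $\tilde x$ maximizes $\sigma_{\tilde w}$ over $P$. The slope of $H$ between $j-1$ and $j$ is $1/j$, so
\begin{equation}\label{eq:super}
\tilde w_i>0\qquad\text{and}\qquad u_i(\tilde x)\le1/\tilde w_i\le u_i(\tilde x)+1.
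\end{equation}
The vertex $x$ has the same utilities as $\tilde x$, so it also maximizes $\sigma_{\tilde w}$. Its fractional entries therefore belong to candidates of equal $\tilde w$-score, and the first loop preserves the score. Hence $\gap_{\tilde w}(W)=0$, and $W$ is well-placed by Lemma~\ref{lem:weighted}.

Next, consider one iteration of the first loop. If we chose between the two directions at random so that $x$ is unchanged in expectation, each utility would change by at most one and by zero in expectation. Then $Q$ would grow by at most $n$ in expectation, so it grows by at most $n$ in the direction actually chosen. Thus $Q(W)\le n^2$, which gives
\begin{equation}\label{eq:rounding}
\max_i|u_i(W)-u_i(\tilde x)|\le n\qquad\text{and}\qquad\sum_i|u_i(W)-u_i(\tilde x)|\le n^{3/2}.
\end{equation}

We turn to the probability bound, and again assume that $\zeta$ is sufficiently small. Note that $\sqrt\zeta=L/(\varepsilon^{7/2}n^{1/4})$.

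\emph{Case 1: $k\le n^{5/4}/\sqrt L$.} The output is either the well-placed committee $W$ or a swap-stable committee. By Theorem~\ref{thm:main}, it fails to be well-placed with probability
\[
O\Bigl(\zeta+\frac L{\varepsilon^{3/2}n^{1/4}}\Bigr)=O(\sqrt\zeta).
\]

\emph{Case 2: $k>n^{5/4}/\sqrt L$.} Here $k\ge4n/\varepsilon$, and \eqref{eq:standing} holds. Let $\theta=10\kappa\sqrt n$. We claim that the algorithm returns the rounded committee $W$ whenever $\mathcal U$ holds and $r(\theta)\le k/2$.

On $\mathcal U$, we have $\tilde w_i\le\beta$ by \eqref{eq:super}. Since $\tilde x$ maximizes $\sigma_{\tilde w}$ and $x^*$ maximizes $\sigma^*$,
\[
\sum_i(\tilde w_i-w^*_i)\bigl(u_i(\tilde x)-u_i(x^*)\bigr)\ge0.
\]
By \eqref{eq:super}, $u_i(\tilde x)-u_i(x^*)=1/\tilde w_i-1/w^*_i+b_i$ with $b_i\in[0,1]$. Lemma~\ref{lem:stable}(i) gives $\|\tilde w-w^*\|_1\le\kappa$. As $W$ consists of $k$ candidates of highest $\tilde w$-score, every $d\notin W$ has $\sigma_{\tilde w}(d)\le\lambda+\kappa$.

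By \eqref{eq:rounding}, $u_i(W)\ge\varepsilon k/2-n\ge\varepsilon k/4$, so $w_i\le2\beta$. Using \eqref{eq:super} and \eqref{eq:rounding} once more,
\[
\|w-\tilde w\|_1=\sum_iw_i\tilde w_i\Bigl|\frac1{w_i}-\frac1{\tilde w_i}\Bigr|\le2\beta^2(n^{3/2}+n)\le4\kappa\sqrt n.
\]
Thus $\sigma_w(d)\le\lambda+5\kappa\sqrt n=\lambda+\theta/2$ for all $d\notin W$.

On the other hand, $r(\theta)\le k/2$ implies that at least half of the $k$ highest $w^*$-scores exceed $\lambda+\theta$. Therefore
\[
k\Bigl(\lambda+\frac\theta2\Bigr)\le\sigma^*(x^*)=\sum_i\frac{u_i(x^*)}{1+u_i(x^*)}<n.
\]
Hence $\sigma_w(d)<n/k$ for all $d\notin W$, which proves the claim.

By Lemmas~\ref{lem:utility} and~\ref{lem:sparse}, the probability that $\mathcal U$ fails or that $r(\theta)>k/2$ is
\[
O\Bigl(\frac1n+\eta+\eta\theta k\Bigr)=O\Bigl(\eta+\frac{n\sqrt L}{\varepsilon^{5/2}k}\Bigr)=O\Bigl(\eta+\frac L{\varepsilon^{5/2}n^{1/4}}\Bigr)=O(\sqrt\zeta).\qedhere
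\]
\end{proof}

\section{Limits of Smoothing}\label{sec:limits}

One might suspect that noise simply restores SDO, or that it makes every proportional committee Pareto optimal. Neither is the case.

\begin{proposition}
Fix $0<\varepsilon\le1/100$. There are $\varepsilon$-smoothed profiles with $k=n$ and $m=4n$ in which, with probability tending to one as $n$ grows, no candidate dominates another and yet some committee satisfying EJR+ is dominated. In particular, SDO fails.
\end{proposition}
\begin{proof}
Let $n$ be a multiple of $60$, and split the voters into three equal blocs. There are four parties of $k$ candidates each, backed by the sets of blocs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{3\}$. A voter approves a candidate with probability $1-\varepsilon$ if their bloc backs the candidate's party, and with probability $\varepsilon$ otherwise. The probability that $V(c)\subseteq V(d)$ for some $c\ne d$ is at most $m^2(1-\varepsilon^2)^n$, which tends to zero.

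Fix committees $W$ and $T$ in which the four parties have seat shares $(0.6,0.1,0.1,0.2)$ and $(0.5,0.25,0.25,0)$, respectively. By Hoeffding's inequality and a union bound, the following holds with probability tending to one. Every candidate has fewer than $0.68n$ supporters. In the three blocs, all values $u_i(W)/k$ are within $0.01$ of $0.7$, $0.7$ and $0.4$, and all values $u_i(T)/k$ are within $0.01$ of $0.75$, $0.75$ and $0.5$. Then $T$ dominates $W$.

A group violating EJR+ for $W$ has more than $u_i(W)n/k$ members, for each of its voters $i$. If it meets bloc $1$ or $2$, it is too large to share an approved candidate. Otherwise, it has more than $0.39n$ members inside bloc $3$, which is impossible as well.
\end{proof}

For fixed $m$ and $k$, Theorem~\ref{thm:small} needs a noise level of order $(\ln n)/n$. A reweighted version of an example of \citet{Sch26} shows that this can be improved at most by the logarithmic factor.

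\begin{proposition}
For $m=4$, $k=2$ and $\varepsilon=o(1/n)$, there are $\varepsilon$-smoothed profiles in which, with probability tending to one, some swap-stable committee is dominated.
\end{proposition}
\begin{proof}
Let $n=9t$. Each of the ballots $\{c_1,c_3\}$, $\{c_1,c_4\}$, $\{c_2,c_3\}$ and $\{c_2,c_4\}$ is cast by $2t$ voters, and $\{c_4\}$ is cast by $t$ voters. The committee $\{c_1,c_2\}$ has PAV score $8t$, and each swap leads to a score of $7t$ or $8t$. It is thus swap-stable, but it is dominated by $\{c_3,c_4\}$. If every entry is flipped with probability $\varepsilon$, the profile is unchanged with probability at least $1-4n\varepsilon$.
\end{proof}

\section{Conclusion \& Outlook}

We studied Pareto optimality in approval profiles that are arbitrary except for independent noise. If the electorate is large compared with a polynomial in $1/\varepsilon$ and $\ln m$, then Pareto optimality and EJR+ can be achieved together in polynomial time with high probability, for every committee size. For $k\le n$, ordinary local search for PAV already does so. With high probability, its outcomes can also be extended and reconfigured while preserving Pareto optimality, as they can on interval domains.

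We have not optimized the dependence on $\varepsilon$, and the bounds in Section~\ref{sec:large} are of asymptotic interest only. For $k\le n$ and polynomially many candidates, the noise level that local search needs lies between roughly $n^{-1}$ and $n^{-1/14}$. Determining the right exponent is a natural next step. Our proofs also use independence within each ballot, and it would be interesting to allow correlated approvals.

Two further questions remain. When Algorithm~\ref{alg:main} resorts to local search, it gives no certificate that its output is Pareto optimal, and we do not know whether one can be found efficiently with high probability. Finally, our statements on monotonicity and reconfiguration concern the committees found by these algorithms. We leave open whether they hold for all Pareto optimal committees of a smoothed profile.

\end{document}
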